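# PROPERTY (G), DUAL NORMALITY, AND DILATIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For closed convex cones, Jameson's property (G) is equivalent to the dual normal property. Bakan, Deutsch, and Li left open whether the two are related for general convex sets. We answer this for $m$ closed convex sets that contain the origin of a Hilbert space. Neither property implies the other. However, when each set is dilated by its own factor, the infima of the two associated constants agree within a factor of $m$. As functions of the logarithms of the dilation factors, the scale-invariant constant of dual normality is upper semicontinuous and that of property (G) is Lipschitz. A construction in $\ell^2$ shows that, up to factors depending only on $m$, these three facts are the only restrictions. In $\mathbb R^n$ there is a further one: a decomposition bound $R\ge1$ in property (G), valid at all scales, grows to at most a constant times $R^{n-1}$ under dilations with bounded ratios. The exponent $n-1$ is optimal.

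## 1. INTRODUCTION

*Our subject is how much of Jameson's duality between normality and property (G) survives when cones are replaced by convex sets.*

Property (G) asks that the vectors of norm at most one in a sum of convex sets can be split into summands of bounded norm. Jameson [5] proved that two closed convex cones have the normal property exactly when their polars have property (G). Bauschke, Borwein, and Li [2] refined this duality and applied it to linear regularity.

Bakan, Deutsch, and Li [1] extended the normal property to convex sets and computed its polar form, the dual normal property. They measured that property and property (G) by constants $\lambda_D$ and $\lambda_G$, and proved that
$$\lambda_D\le\lambda_G\le m\lambda_D \tag{1.1}$$
for $m$ convex cones [1, Theorem 4.3]. Directly after that theorem they raised the question of a relationship for general convex sets. The theory has also been developed for infinite systems in normed spaces [6, 7, 12] and for nonconvex sets [13]. To our knowledge, every such comparison applies property (G) to cones, usually to normal cones.

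We determine the relationship for closed convex sets $C_1,\dots,C_m$ that contain $0$. Both inequalities in (1.1) can fail, but both are restored if each constant is replaced by its infimum over all collections $\{t_1C_1,\dots,t_mC_m\}$ with $t_i>0$. Our main result shows that nothing more is true. Apart from this link and two continuity conditions, the two constants can be prescribed independently as functions of the ratios of the $t_i$, up to factors depending only on $m$. For example, every dilation of a pair of sets may have one of the two properties while no dilation has the other.

Section 2 expresses the constants in terms of decompositions. Section 3 proves the three relations that always hold and gives low-dimensional counterexamples to (1.1). Section 4 contains the sharp estimate in $\mathbb R^n$, which shows that the main example needs infinitely many dimensions. Section 5 prepares a family of matrices, and Section 6 uses it to prove the main result, Theorem 6.1.

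The following notation is used throughout. $H$ is a real Hilbert space with closed unit ball $B_H$, and $m\ge2$. A *collection* $\mathcal C=\{C_1,\dots,C_m\}$ consists of closed convex subsets of $H$ that contain $0$ and are not all equal to $\{0\}$. For $t\in(0,\infty)^m$ we write $t\mathcal C=\{t_1C_1,\dots,t_mC_m\}$, and for a scalar $\theta>0$ we write $\theta\mathcal C=\{\theta C_1,\dots,\theta C_m\}$. A *decomposition* of $y$ is an $m$-tuple $(y_i)$ with sum $y$. The convex hull, polar, and recession cone of $S$ are $\operatorname{co}S$, $S^\circ$, and $0^+S$. The standard unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. For $x\in\mathbb R^m$ we put $e^x=(e^{x_1},\dots,e^{x_m})$ and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$.

## 2. THE CONSTANTS AND DECOMPOSITIONS

We first recall the constants of [1, Section 4]. The *inverse sum* of two convex sets containing $0$ is
$$S_1\#S_2=\bigcup_{0<a<1}[aS_1\cap(1-a)S_2]\ \cup\ (S_1\cap0^+S_2)\ \cup\ (S_2\cap0^+S_1).$$

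**Definition 2.1.** For a collection $\mathcal C$, let
$$\lambda_D(\mathcal C)=\sup\Big\{\varepsilon\ge0\ \Big|\ B_H\#\operatorname{co}\bigcup_iC_i\subset\operatorname{co}\bigcup_i\big(C_i\#\varepsilon^{-1}B_H\big)\Big\},$$
$$\lambda_G(\mathcal C)=\sup\Big\{\varepsilon\ge0\ \Big|\ B_H\cap\sum_iC_i\subset\sum_i\big(C_i\cap\varepsilon^{-1}B_H\big)\Big\},$$
where $0^{-1}B_H=H$. The collection has the **dual normal property** if $\lambda_D>0$, and **property (G)** if $\lambda_G>0$. The corresponding scale-invariant constants are
$$\Lambda_D(\mathcal C)=\inf_{\theta>0}\lambda_D(\theta\mathcal C),\qquad \Lambda_G(\mathcal C)=\inf_{\theta>0}\lambda_G(\theta\mathcal C).$$
When one of these is positive, we say that the property holds **uniformly**.

*Remark 2.1.* By [1, Theorem 4.2], $\lambda_D(\mathcal C)$ is the normality constant of $\{C_1^\circ,\dots,C_m^\circ\}$. By [1, Theorem 6.1], $1/\Lambda_D(\mathcal C)$ is the best constant in the linear regularity inequality for these polars. So our statements about $\lambda_D$ and $\Lambda_D$ are also statements about normality and linear regularity.

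Let $p_i(y)=\inf\{a>0\mid y\in aC_i\}$ be the gauge of $C_i$. It is sublinear and weakly lower semicontinuous, with $\{p_i\le a\}=aC_i$ for $a>0$ and $\{p_i=0\}=0^+C_i$. The gauge of $\operatorname{co}\bigcup_iC_i$ is
$$p(y)=\inf\Big\{\sum_ip_i(y_i)\ \Big|\ \sum_iy_i=y\Big\}.$$
A decomposition that attains this infimum is called *optimal*.

**Lemma 2.1.** *Let $\varepsilon>0$.*

1. *$\lambda_D(\mathcal C)\ge\varepsilon$ if and only if every $y$ with $p(y)<\infty$ has a decomposition satisfying*
$$\sum_i\big(p_i(y_i)+\varepsilon\|y_i\|\big)\le p(y)+\|y\|. \tag{2.1}$$
2. *$\Lambda_D(\mathcal C)\ge\varepsilon$ if and only if every $y$ with $p(y)<\infty$ has an optimal decomposition with $\varepsilon\sum_i\|y_i\|\le\|y\|$.*
3. *$\Lambda_G(\mathcal C)\ge\varepsilon$ if and only if every $y\in\sum_iC_i$ has a decomposition with $y_i\in C_i$ and $\varepsilon\|y_i\|\le\|y\|$ for all $i$.*

*Proof.* (1) The definition of the inverse sum gives $C_i\#\varepsilon^{-1}B_H=\{p_i+\varepsilon\|\cdot\|\le1\}$. Let $q(y)$ be the infimum of the left side of (2.1) over all decompositions. It is attained, by weak compactness. Hence the right side of the inclusion defining $\lambda_D$ is $\{q\le1\}$. The left side lies between $\{p+\|\cdot\|<1\}$ and $\{p+\|\cdot\|\le1\}$. By homogeneity, the inclusion is equivalent to $q\le p+\|\cdot\|$. This condition passes to smaller $\varepsilon$. By weak compactness, it holds for $\varepsilon$ if it holds for all smaller values.

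(2) For $\theta\mathcal C$, inequality (2.1) reads
$$\sum_ip_i(y_i)+\theta\varepsilon\sum_i\|y_i\|\le p(y)+\theta\|y\|.$$
A decomposition as in (2) satisfies this for every $\theta$. Conversely, the inequality forces $\varepsilon\sum\|y_i\|\le\|y\|$, because $\sum p_i(y_i)\ge p(y)$. A weak cluster point as $\theta\to0$ is then optimal and obeys the same bound.

(3) The condition $\Lambda_G\ge\varepsilon$ says that $rB_H\cap\sum C_i\subset\sum(C_i\cap(r/\varepsilon')B_H)$ for all $r>0$ and $0<\varepsilon'<\varepsilon$. Take $r=\|y\|$, let $\varepsilon'\to\varepsilon$, and use weak compactness. The converse is immediate. $\square$

## 3. THREE RELATIONS BETWEEN THE CONSTANTS

The following examples show that the two properties cannot be compared for one collection at a time, with or without uniformity. We then show that they can be compared across all dilations. Put $\psi(a)=-\log(1-a^2)$ for $|a|<1$.

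**Example 3.1** ($\Lambda_D=1$, $\lambda_G=0$). In $\mathbb R^2$, let
$$C_1=\{(a,b)\mid |a|<\tfrac12,\ b\ge\psi(2a)\},\qquad C_2=[-\tfrac12,\tfrac12]\times\mathbb R.$$
Since $C_1\subset C_2$, the decomposition $(0,y)$ is optimal, and $\Lambda_D=1$. The points $(a,0)$ with $0<a<1$ lie in $C_1+C_2$, but their summands in $C_1$ must tend to infinity as $a\to1$.

**Example 3.2** ($\lambda_G\ge1$, $\lambda_D=0$). Let $K_1,K_2\subset\mathbb R^3$ be closed convex cones with nonclosed sum, such as a circular cone and the line spanned by one of its boundary rays. Put $C_i=K_i\cap B_H$. Clearly $\lambda_G\ge1$. If $\lambda_D\ge\varepsilon>0$, then (2.1) splits each $y\in K_1+K_2$ into $y_i\in K_i$ with $\varepsilon\|y_i\|\le\|y\|$. This would make $K_1+K_2$ closed.

**Example 3.3** ($\Lambda_G\ge\frac16$, $\Lambda_D=0$). In $\mathbb R^3$, let
$$C_1=\{(a,b,c)\mid |a|<1,\ b\ge1-\sqrt{1-a^2},\ c\ge\psi(a)\},\qquad C_2=\{(a,b,c)\mid |a|<1,\ b\ge\psi(a)\}.$$
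Given $y=(a,b,c)\in C_1+C_2$, write $a=a_1+a_2$ with $|a_2|<1$ and $a_1=2a_2/(1+a_2^2)$. This splitting equalizes the derivatives of the two terms of $(1-\sqrt{1-a_1^2})+\psi(a_2)$, so it minimizes their sum. That sum is therefore at most $b$. Also $\psi(a_1)\le4\psi(a_2)\le4b$. Thus $y_1=(a_1,1-\sqrt{1-a_1^2},\psi(a_1))\in C_1$ satisfies $\|y_1\|\le5\|y\|$ and $y-y_1\in C_2$. Hence $\Lambda_G\ge\frac16$.

On the other hand, $p(1,1,0)\le\inf_c\,[p_1(1,1,c)+p_2(0,0,-c)]=1$, while $p_i(a,b,c)>|a|$ whenever $a\ne0$. So $(1,1,0)$ has no optimal decomposition.

**Definition 3.1.** The **profiles** of $\mathcal C$ are the functions
$$d(x)=\Lambda_D(e^x\mathcal C),\qquad g(x)=\Lambda_G(e^x\mathcal C)\qquad(x\in\mathbb R^m).$$
A function or set in $\mathbb R^m$ is called **invariant** if it is unchanged by translations along $\mathbf 1$.

Both profiles are invariant. Lemma 2.1 gives $0\le d\le1$ and $0\le g\le m$.

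**Theorem 3.1.** *The profiles of every collection have the following properties.*

1. *$d$ is upper semicontinuous.*
2. *$|g(x)-g(x')|\le(m-1)\operatorname{osc}(x-x')$ for all $x,x'$.*
3. *$\inf d\le\inf g\le m\inf d$. Equivalently, with infima over $t\in(0,\infty)^m$,*
$$\inf_t\lambda_D(t\mathcal C)\le\inf_t\lambda_G(t\mathcal C)\le m\inf_t\lambda_D(t\mathcal C).$$

*Proof.* (1) Let $x^k\to x$ and $d(x^k)\ge\varepsilon>0$. If $p(y)<\infty$, there are decompositions $(y_i^k)$ of $y$ that minimize $\sum e^{-x_i^k}p_i(y_i)$ and satisfy $\varepsilon\sum\|y_i^k\|\le\|y\|$. A weak cluster point obeys the same bound. By lower semicontinuity, it minimizes $\sum e^{-x_i}p_i(y_i)$. Hence $d(x)\ge\varepsilon$.

(2) Replacing $\mathcal C$ by $e^x\mathcal C$ and using invariance, we may assume that $x=0$ and $\max_ix_i'=0$. Put $t=e^{x'}$, $\rho=g(0)$, and $\kappa=\sum(1-t_i)\le(m-1)\operatorname{osc}(x')$. By symmetry, it suffices to prove $g(x')\ge\rho-\kappa$ when $\kappa<\rho$.

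Let $y\in\sum t_iC_i$, $M=\|y\|/(\rho-\kappa)$, and $K_i=C_i\cap MB_H$. If $a_i\in K_i$, then $y+\sum(1-t_i)a_i$ lies in $\sum C_i$ and has norm at most $\rho M$. By Lemma 2.1(3),
$$y+\sum_i(1-t_i)K_i\subset\sum_iK_i=\sum_it_iK_i+\sum_i(1-t_i)K_i .$$
All these sets are convex and weakly compact. Comparing support functions gives $y\in\sum t_iK_i$, as required.

(3) Dilating $\mathcal C$ only translates its profiles, so it suffices to estimate $d(0)$ and $g(0)$ from below.

Suppose that $g\ge\rho>0$ everywhere and that $p(y)<a$. Then $y\in\sum a_iC_i$ for some $a_i>0$ with sum $a$. So $y$ has a decomposition with $p_i(y_i)\le a_i$ and $\rho\|y_i\|\le\|y\|$. Letting $a\to p(y)$ and taking a weak cluster point shows that $d(0)\ge\rho/m$.

Now suppose that $d\ge\varepsilon>0$ everywhere, and fix $y\in\sum C_i$. Let $U$ be the set of $a\in\mathbb R^m$ for which $y$ has a decomposition with $p_i(y_i)\le a_i$ for all $i$ and $\varepsilon\sum\|y_i\|\le\|y\|$. This set is closed and convex, and $U+\mathbb R^m_+\subset U\subset\mathbb R^m_+$. For $s\in(0,\infty)^m$, Lemma 2.1(2) applied to the sets $C_i/s_i$ gives
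$$\inf_{a\in U}\langle s,a\rangle\le\langle s,\mathbf 1\rangle .$$
If $\mathbf 1\notin U$, separation yields some $s\in\mathbb R^m_+$ that violates this inequality. Since $U\subset\mathbb R_+^m$, the violation persists when a small positive multiple of $\mathbf 1$ is added to $s$. This is a contradiction. Thus $\mathbf 1\in U$ and $g(0)\ge\varepsilon$. $\square$

*Remark 3.1.* The cancellation in the proof of (2) is Rådström's [9]. If all but one of the sets are cones, both profiles are constant. In that case (3) becomes $\Lambda_D\le\Lambda_G\le m\Lambda_D$, which contains (1.1) for closed cones.

## 4. PROPERTY (G) IN FINITE DIMENSIONS

Theorem 3.1(2) shows that uniform property (G) survives dilations whose factors are nearly equal. In $\mathbb R^n$ it survives all dilations, at a polynomial cost whose degree we determine.

**Theorem 4.1.** *Let $H=\mathbb R^n$, $n\ge2$, $R\ge1$, and $0<\tau\le1$. Put $K=(1+5\tau^{-2})^{n+1}$. If $\Lambda_G(\mathcal C)\ge1/R$ and $t\in[\tau,1]^m$, then*
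$$\Lambda_G(t\mathcal C)\ge\frac1{2K(2mKR)^{n-1}}.$$
*In particular, the profile $g$ is either identically zero or everywhere positive.*

*Proof.* Put $r_j=K(2mKR)^{j-1}$ for $1\le j\le n$, and $M=2r_n$. The hypothesis is unchanged by a common dilation. So it suffices to show that every unit vector $y=\sum t_iy_i^*$, with $y_i^*\in C_i$, belongs to $\sum t_i(C_i\cap MB_H)$. We suppose that it does not and produce $n+1$ linearly independent vectors.

*Step 1: a self-map of the sum.* Let $S=\sum C_i$. For each $z\in S$, fix a decomposition with $a_i(z)\in C_i$ and $\|a_i(z)\|\le R\|z\|$. The existence of these decompositions shows that $S$ is closed. Define
$$F(z)=y+\sum_i(1-t_i)a_i(z)=\sum_i\big[t_iy_i^*+(1-t_i)a_i(z)\big].$$
Then $F(z)\in S$ and $\|F(z)\|\le1+mR\|z\|$.

We shall choose vectors $v_j$ and numbers $s_{ji}$ for $0\le j\le n-1$. With them we associate
$$\ell_{ji}(a)=s_{ji}-\langle v_j,a\rangle,\qquad \ell_j(z)=\sum_is_{ji}-\langle v_j,z\rangle,\qquad \beta_j=\sum_it_i\ell_{ji}(y_i^*).$$
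We have $\ell_j(z)=\sum_i\ell_{ji}(a_i(z))$ and $\ell_j(F(z))=\beta_j+\sum_i(1-t_i)\ell_{ji}(a_i(z))$. Therefore
$$\beta_j\le\ell_j(F(z))\le\beta_j+(1-\tau)\ell_j(z)\quad\text{if }\ell_{ji}(a_i(z))\ge0\text{ for all }i. \tag{4.1}$$

By separation, choose $v_0$ with
$$1=\langle v_0,y\rangle>\sum_it_i\max_{C_i\cap MB_H}\langle v_0,\cdot\rangle .$$
Choose the $s_{0i}$ larger than these maxima, with $\sum t_is_{0i}=1$. Then $\ell_{0i}>0$ on $C_i\cap MB_H$, $\beta_0=0$, and $\ell_0(0)\le1/\tau$. Since $Rr_{n-1}\le M$,
$$\ell_0(z)>0,\qquad 0\le\ell_0(F(z))\le(1-\tau)\ell_0(z)\qquad(z\in S,\ \|z\|\le r_{n-1}). \tag{4.2}$$

*Step 2: induction.* For $j=1,\dots,n-1$, we choose $v_j$, $s_{ji}$, and $c_j>0$ so that $\ell_{ji}\ge0$ on $C_i$ and $\beta_j\le\tau c_j/2$. By (4.1), this ensures that
$$z\in S,\ \ell_j(z)\le c_j\quad\Longrightarrow\quad\ell_j(F(z))\le(1-\tau/2)c_j. \tag{4.3}$$
Put $W_0=S$ and $W_j=\{z\in W_{j-1}\mid\ell_j(z)\le c_j\}$. We also choose $z_j\in W_j$ with $\|z_j\|=r_j$.

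Suppose this has been done for all indices below $j$. Let $z_j$ minimize $\ell_0$ on $W_{j-1}\cap r_jB_H$. The inequality constraints hold strictly at $0$ if $j=1$, and at $F(z_{j-1})$ if $j>1$. The Kuhn–Tucker theorem under Slater's condition [11, Section 28] gives multipliers $\mu_l,\nu\ge0$ such that $z_j$ minimizes $\Psi+\frac\nu2\|\cdot\|^2$ on $S$, where
$$\Psi=\ell_0+\sum_{1\le l<j}\mu_l\ell_l,\qquad\mu_l\ell_l(z_j)=\mu_lc_l,\qquad\nu(\|z_j\|-r_j)=0.$$
Let $w_j=F(z_j)$. By (4.2) and (4.3), $\Psi(z_j)>0$ and $\Psi(w_j)\le(1-\tau/2)\Psi(z_j)$. Hence $\nu>0$ and $\|z_j\|=r_j$.

Put $\xi_j=z_j/r_j$, $\Psi_j=\Psi/(\nu r_j)$, and $P_j=\Psi_j(z_j)$. By first-order optimality, the affine function
$$\ell_j(z):=\Psi_j(z)-P_j+\langle\xi_j,z\rangle-r_j \tag{4.4}$$
is nonnegative on $S$. It vanishes at $z_j$. So it has the required form, with $-v_j$ its gradient and $s_{ji}=\sup_{C_i}\langle v_j,\cdot\rangle$. By (4.1), $\ell_j(w_j)=\beta_j\ge0$. Thus
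$$N_j:=\langle\xi_j,w_j\rangle\ge r_j+\beta_j+\tau P_j/2 .$$
The choice $c_j=2N_j/\tau$ completes the induction step. Note that $P_j\le c_j$ and that $\ell_0(0)\ge\ell_0(z_1)\ge\dots\ge\ell_0(z_{n-1})$.

*Step 3: estimates for the later vectors.* Call a vector $h$ *$j$-small* if $|\langle v_0,h\rangle|\le\ell_0(z_j)/\tau$ and $|\langle v_l,h\rangle|\le c_l$ for $1\le l\le j$. For such $h$, (4.4) and the equalities $\mu_l\ell_l(z_j)=\mu_lc_l$ give
$$|\langle\xi_j,h\rangle|\le c_j+P_j/\tau\le4\tau^{-2}N_j .$$
If $j<l\le n-1$, then $w_l\in W_j$ and $0\le\ell_0(w_l)\le\ell_0(z_j)$. Hence $w_l-z_j$ is $j$-small, and $|\langle\xi_j,w_l\rangle|\le5\tau^{-2}N_j$. Also, for $1\le l\le n-1$,
$$|\langle v_0,w_l\rangle|=|\ell_0(0)-\ell_0(w_l)|\le1/\tau .$$

To define a last vector, put $a_i=a_i(z_{n-1})$. We have $\|a_i\|\le r_n$, whereas $\max_i\|y_i^*\|>M$. Choose $\alpha\in(0,1)$ so that the points $y_i'=(1-\alpha)a_i+\alpha y_i^*$ have largest norm exactly $M$, attained at $i=k$. Set $w_n=y_k'-a_k$. Then $\|w_n\|\ge r_n$.

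For $l\ge1$, both $\ell_{lk}(a_k)$ and $\ell_{lk}(y_k^*)$ lie in $[0,c_l]$. Moreover,
$$\sum_it_i\ell_{0i}(y_i')=(1-\alpha)\sum_it_i\ell_{0i}(a_i)\le\ell_0(z_{n-1}),$$
and all terms are positive. So $\ell_{0k}(y_k')$ and $\ell_{0k}(a_k)$ lie in $[0,\ell_0(z_{n-1})/\tau]$. It follows that $w_n$ is $j$-small for $1\le j\le n-1$, and that $|\langle v_0,w_n\rangle|\le\tau^{-2}$.

*Step 4: independence.* Put $w_0=y$ and $A=5\tau^{-2}$. Let $u_0=v_0$, $u_j=\xi_j/N_j$ for $1\le j<n$, and $u_n=w_n/\|w_n\|^2$. We have $\|u_j\|\le1/r_j$ for $j\ge1$ and $\|w_l\|\le r_{l+1}/K$ for $l<n$. Together with Step 3, this gives
$$\langle u_j,w_j\rangle=1,\qquad|\langle u_j,w_l\rangle|\le A\quad(l>j),\qquad|\langle u_j,w_l\rangle|\le1/K\quad(l<j).$$
Since the dimension is $n$, there is a relation $\sum_{l=0}^n\gamma_lw_l=0$ with $\sum|\gamma_l|=1$. Let $\sigma_j=\sum_{l\ge j}|\gamma_l|$. Taking the inner product of the relation with $u_j$ yields $\sigma_j\le(1+A)\sigma_{j+1}+1/K$. As $\sigma_{n+1}=0$,
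$$1=\sigma_0\le\frac{(1+A)^{n+1}-1}{AK}<1,$$
a contradiction. $\square$

The next theorem shows that no smaller power of $R$ will do. It extends to $m>2$ by adjoining copies of $\{0\}$.

**Theorem 4.2.** *Let $n\ge2$, $R\ge1$, $0<\tau<1$, and $q=(1-\tau)/(1+\tau)$. There are closed convex sets $C_1,C_2\subset\mathbb R^n$ containing $0$ such that*
$$\Lambda_G(C_1,C_2)\ge\frac1{7R},\qquad\Lambda_G(C_1,\tau C_2)\le\frac4{(1-q)q^{n-2}R^{n-1}}.$$

*Proof.* On $\mathbb R^{n-1}$, let $N$ be the shift with $Ne_j=e_{j+1}$ and $Ne_{n-1}=0$. For $0<\delta<1/(2R)$, put $A=\operatorname{diag}(\delta,\dots,\delta^{n-1})$ and $M_{1,2}=I\pm R\delta(N+N^T)$. The $M_i$ are positive definite, and
$$T_{1,2}:=A^{-1}M_{1,2}A=I\pm E,\qquad E=R(N+\delta^2N^T).$$
Let $\varphi_i(z)=\langle M_i^{-1}Az,Az\rangle$ and $c_1=-c_2=Re_1$. Define
$$C_i=\{(z,\sigma)\in\mathbb R^{n-1}\times\mathbb R\mid\sigma\ge\kappa\varphi_i(z-c_i)-1\},$$
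where $\kappa>0$ is so small that both sets contain $\frac12B_H$.

For both $i$ we have $\nabla\varphi_i(T_i\zeta)=2A^2\zeta$. So for $t>0$, the unique minimizer of $\varphi_1(z_1-c_1)+t\varphi_2(z_2-c_2)$ subject to $z_1+tz_2=z$ is
$$z_i=c_i+T_i\zeta,\qquad\text{where }(T_1+tT_2)\zeta=z-(1-t)Re_1. \tag{4.5}$$

Let $y=(z,\sigma)\in C_1+C_2$. If $\|y\|\le\frac12$, use the decomposition $(y,0)$. Otherwise use (4.5) with $t=1$, where $\zeta=z/2$. This gives summands $(z_i,\sigma_i)\in C_i$ with $\|z_i\|\le R+\frac32R\|y\|$. Since $\sigma_i\ge-1$, we also have $|\sigma_i|\le1+\|y\|$. The summands therefore have norm at most $7R\|y\|$.

Now let $y=(0,\sigma)$ be the lowest point of $C_1+\tau C_2$ on the vertical axis. Then $\|y\|\le2$, and every decomposition of $y$ in $C_1+\tau C_2$ obeys (4.5) with $t=\tau$. This gives
$$z_1=R(1-q)(I+qE)^{-1}e_1 .$$
As $\delta\to0$, the last coordinate of $z_1$ tends to $R(1-q)(-qR)^{n-2}$. So $\|z_1\|\ge\frac12(1-q)q^{n-2}R^{n-1}$ for small $\delta$, and Lemma 2.1(3) finishes the proof. $\square$

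## 5. A FAMILY OF MATRICES

For the main construction we need quadratic forms that are nearly equal, but whose gradients, measured in another Euclidean norm, nearly cancel for one prescribed set of weights. The cancellation must weaken at a linear rate as the weights move.

Given $0<\varepsilon\le1$ and $x^0\in\mathbb R^m$, put $t^0=e^{x^0}$. Define $\omega$ on $\mathbb R^m_+\setminus\{0\}$ by
$$\omega(e^x)=\min\{1,\ \varepsilon+\operatorname{osc}(x-x^0)\},\qquad\omega(t)=1\ \text{ if some }t_i=0. \tag{5.1}$$
This function is continuous and constant on rays.

**Lemma 5.1.** *For such $\varepsilon$ and $x^0$, there are a finite-dimensional Euclidean space $X$ and $\kappa>0$ with the following property. For every $\delta>0$, there are an invertible operator $A$ on $X$ and symmetric operators $S_1(r),\dots,S_m(r)$, polynomial in $r$, such that:*

1. *$S_i(0)=0$, and $S_i$ and its first two derivatives have norm at most $\delta$ on $[0,1]$.*
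2. *If $\eta\in X$, $0\le r\le1$, and $|c_i|\le\kappa$, then the vectors $z_i=A^{-1}(I+S_i(r)+c_iI)\eta$ satisfy*
$$\omega(t)\|t_iz_i\|\le9\Big\|\sum_jt_jz_j\Big\|\qquad\text{for all }i\text{ and all }t\in\mathbb R^m_+\setminus\{0\}.$$
3. *For some unit vector $\eta^0$, the vectors $v_i=A^{-1}(I+S_i(1))\eta^0$ satisfy*
$$\Big\|\sum_jt_j^0v_j\Big\|\le2m\varepsilon\|t_1^0v_1\|.$$

*These statements are unaffected if $A$ is multiplied by a positive number.*

*Proof.* Call a tuple $(T_1,\dots,T_m)$ of complex square matrices *tame* if, for all $i$ and all $t\in\mathbb R^m_+\setminus\{0\}$, the matrix $\sum_jt_jT_j$ is invertible and
$$\omega(t)\Big\|t_iT_i\Big(\sum_jt_jT_j\Big)^{-1}\Big\|<9.$$
Call a tame tuple *critical* if $\|t_1^0T_1(\sum_jt_j^0T_j)^{-1}\|>1/(2m\varepsilon)$. Since $t$ may be restricted to a compact simplex, both conditions are open.

*Step 1: a path of real tame tuples from $(I,\dots,I)$ to a critical tuple.* Tuples of positive multiples of $I$ are tame, so we may first move to $(I/t_i^0)_i$.

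Take real skew-symmetric anticommuting matrices $J_1,\dots,J_m$ with $J_j^2=-I$, for instance the left multiplications by the generators of a real Clifford algebra. Write $J(a)=\sum a_jJ_j$. For real $\alpha$, the matrix $\alpha I+J(a)$ is $(\alpha^2+\|a\|^2)^{1/2}$ times an orthogonal matrix. Continue the path by
$$t_i^0T_i=\alpha I+\beta J(e_i-\tfrac1m\mathbf 1),\qquad\alpha=1-\beta+\beta\varepsilon,\quad0\le\beta\le1.$$

To check tameness, normalize $t$ so that $\max_it_i/t_i^0=1$, and write $\min_it_i/t_i^0=e^{-o}$ with $0\le o\le\infty$. Then $\|t_iT_i\|\le\sqrt2$. The matrix $\sum t_jT_j$ is an orthogonal matrix times a number that is at least
$$\max\{\alpha,\ \beta(1-e^{-o})/\sqrt2\}.$$
This maximum is at least $\frac12$ if $\beta\le\frac12$, and at least $\max\{\varepsilon,\frac15\min(1,o)\}$ if $\beta\ge\frac12$. In both cases it is at least $\omega(t)/6$. Since $6\sqrt2<9$, the tuple is tame. At $\beta=1$ we have $\sum t_j^0T_j=m\varepsilon I$ and $\|t_1^0T_1\|\ge1/\sqrt2$, so the endpoint is critical.

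*Step 2: an analytic disc.* Parametrize the path by $[0,1]$ and extend it evenly to $[-1,1]$. By the Weierstrass theorem, there is a tuple $Q$ of real matrix polynomials that is tame on $[-1,1]$, with $Q(0)=(I,\dots,I)$ and $Q(1)$ critical. It is then tame on a complex neighborhood of $[-1,1]$.

For $0<\gamma<1$, let $\phi(z)=\operatorname{artanh}(\gamma z)/\operatorname{artanh}\gamma$. On the closed unit disc, $|\phi|\le1$ and $|\operatorname{Im}\phi|\le\pi/(4\operatorname{artanh}\gamma)$. So for $\gamma$ near $1$, the tuple $F=Q\circ\phi$ is tame on the closed disc. It has real Taylor coefficients, $F(0)=(I,\dots,I)$, and $F(1)$ is critical.

*Step 3: triangular matrices.* For a matrix function $f(z)=\sum_{j\ge0}f_jz^j$ analytic near the closed disc, let $\mathcal T_N(f)=(f_{j-k})_{j,k=1}^N$, with $f_j=0$ for $j<0$. This is multiplication by $f$ modulo $z^N$, so $\mathcal T_N$ preserves sums, products, and inverses. It is also the compression of multiplication by $f$ on the vector-valued Hardy space to the polynomials of degree below $N$. Hence $\|\mathcal T_N(f)\|$ increases to $\max_{|z|\le1}\|f(z)\|$ as $N\to\infty$ (see [3]).

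Apply these facts to the functions $t_iF_i(rz)(\sum_jt_jF_j(rz))^{-1}$. They show that the real matrices $T_i(r)=\mathcal T_N(F_i(r\,\cdot))$ form a tame tuple for $0\le r\le1$, and a critical tuple for $r=1$ if $N$ is large. Fix such an $N$, and let $X$ be the real space on which these matrices act. By compactness, there is $\kappa>0$ such that these properties survive all perturbations of the $T_i(r)$ of norm at most $2\kappa$.

*Step 4: symmetrization.* The matrix $L_i(r)=T_i(r)-I$ is strictly block lower triangular and polynomial in $r$, with $L_i(0)=0$. Put
$$A=\operatorname{diag}(\theta I,\theta^2I,\dots,\theta^NI),\qquad S_i=AL_iA^{-1}+(AL_iA^{-1})^T .$$
As $\theta\to0$, the coefficients of $S_i$ are $O(\theta)$, and
$$A^{-1}(I+S_i(r))A=T_i(r)+A^{-2}L_i(r)^TA^2=T_i(r)+O(\theta^2).$$
For small $\theta$ we obtain (1). Tameness then gives (2), and criticality gives (3). $\square$

*Remark 5.1.* The use of triangular Toeplitz matrices to obtain large resolvents far from the spectrum is standard in the theory of pseudospectra, as is the diagonal similarity in Step 4; see Reichel and Trefethen [10]. Related flexibility results for nilpotent operators are due to Herrero [4] and to Pal and Yakubovich [8]. Here we need these ideas for a whole tuple at once, together with the deformation in $r$. The deformation lets us switch the cancellation off without losing convexity.

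## 6. SETS WITH PRESCRIBED CONSTANTS

We now prove the converse of Theorem 3.1. The sets constructed here exhibit the prescribed behavior at every scale, so the result applies to $\lambda_D$ and $\lambda_G$ themselves as well as to the profiles.

**Theorem 6.1.** *Let $f,h:\mathbb R^m\to[0,1]$ be invariant functions. Suppose that $f$ is upper semicontinuous, that $|h(x)-h(x')|\le\operatorname{osc}(x-x')$ for all $x,x'$, and that $\inf f=\inf h$. Then there is a collection $\mathcal C$ in $\ell^2$ such that, for every $x\in\mathbb R^m$,*
$$\frac{f(x)}{9m^2}\le\Lambda_D(e^x\mathcal C)\le\lambda_D(e^x\mathcal C)\le2mf(x), \tag{6.1}$$
$$\frac{h(x)}{9m}\le\Lambda_G(e^x\mathcal C)\le\lambda_G(e^x\mathcal C)\le4mh(x). \tag{6.2}$$

*Remark 6.1.* Let $d,g$ be the profiles of any collection. By Theorem 3.1, the functions $f=cd$ and $h=g/m$ satisfy these hypotheses for some $c\in[1/m,1]$. Theorems 3.1 and 6.1 therefore describe all pairs of profiles, up to factors depending only on $m$.

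*Proof.* The sets will be built from convex functions $G_i$. Property (G) detects the weights for which the gradients of the $G_i$ nearly cancel. Dual normality detects the ratios of the values of the $G_i$ at points where such a cancellation occurs. We prescribe the weights by Lemma 5.1 and the ratios by a cutoff.

*Step 1: the blocks.* For $0<\varepsilon<1$ let $O_\varepsilon=\{f<\varepsilon\}$, and let $O_1=\mathbb R^m$. These sets are open and invariant, and $f\le\varepsilon$ on $O_\varepsilon$. Consider all triples $(\varepsilon,x^0,Q)$ in which $\varepsilon\in(0,1]$ is rational, $x^0\in\mathbb Q^m$ satisfies $h(x^0)\le\varepsilon$, and $Q\subset O_\varepsilon$ is a closed cube with rational vertices. List them as $(\varepsilon_k,x^k,Q_k)$, $k\ge1$, repeating each triple infinitely often.

Let $\omega_k$, $X_k$, and $\kappa_k$ be given by (5.1) and Lemma 5.1 for $(\varepsilon_k,x^k)$. The Lipschitz condition on $h$ gives
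$$\omega_k(e^x)\ge h(x)\qquad\text{for all }k\text{ and }x. \tag{6.3}$$
Let $X$ be the Hilbert sum $\mathbb R^m\oplus\bigoplus_kX_k$. We write its points as $u=(w,\eta)$ with $\eta=(\eta_k)$.

*Step 2: the unperturbed functions.* The map $L(w)=w+\frac{\|w\|}{8m}\mathbf 1$ is a homeomorphism of $\mathbb R^m$, since it differs from the identity by a strict contraction. For $1\le i\le m$, put
$$b_i(w)=\max\{L(w)_i,0\},\qquad b_0(w)=\max\Big\{-\sum_jw_j,\,0\Big\},$$
$$G_i^0(u)=\tfrac12\big(b_0(w)^2+b_i(w)^2+\|\eta\|^2\big).$$
Each $G_i^0$ is convex and $C^1$. Since $b_0+\sum_{i\ge1}b_i\ge\|w\|/8$, we have $\sum_iG_i^0(u)\ge c\|u\|^2$ for some $c>0$.

Let $\Omega=L^{-1}((0,\infty)^m)$. On this open cone, the negative coordinates of $w$ have total modulus at most $\|w\|/8$. Hence $\sum w_j>0$ and $b_0=0$ there. The Hessian of $\frac12b_i^2$ on $\Omega$ is
$$\nabla b_i\nabla b_i^T+\frac{b_i}{8m\|w\|}\Big(I-\frac{ww^T}{\|w\|^2}\Big).$$
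It is positive definite, because $\langle\nabla b_i,w\rangle=b_i>0$.

*Step 3: the perturbation in block $k$.* Choose $\Gamma_k$ with $\Gamma_ke^{-x_i}\ge3$ for all $x\in Q_k$ and all $i$. Consider the compact set
$$K=\Big\{L^{-1}\Big(\big(\sqrt{\Gamma_ke^{-x_i}-1}\,\big)_i\Big)\ \Big|\ x\in Q_k\Big\}\subset\Omega .$$
Since $O_{\varepsilon_k}$ is open and invariant, there are a bounded open set $U\supset K$ with $\overline U\subset\Omega$ and a number $0<\rho<\frac14$ such that
$$\big(-\log(b_i(w)^2+1+s_i)\big)_i\in O_{\varepsilon_k}\qquad(w\in\overline U,\ |s_i|\le2\rho). \tag{6.4}$$
Choose a smooth function $\chi:\mathbb R^m\times\mathbb R\to[0,1]$, compactly supported in $U\times(-\rho,\rho)$ and equal to $1$ near $K\times\{0\}$. For $\eta_k\ne0$, put
$$J_k(u)=\Big(\frac w{\|\eta_k\|},\ \frac{\sum_{l\ne k}\|\eta_l\|^2}{\|\eta_k\|^2}\Big),\qquad V_k=\{u\mid\eta_k\ne0,\ J_k(u)\in\overline U\times[0,\rho]\}.$$
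On $V_k$ the norms $\|u\|$ and $\|\eta_k\|$ are comparable, and $V_k\cup\{0\}$ is closed. The sets $V_k$ are pairwise disjoint, since $\|\eta_k\|^2>\frac12\|\eta\|^2$ on $V_k$.

Take $A_k$, $S_i$, and $\eta^0$ from Lemma 5.1, for a number $\delta\le\rho$ to be fixed shortly. Define
$$\pi_{ki}(u)=\tfrac12\big\langle S_i(\chi(J_k(u)))\eta_k,\eta_k\big\rangle,$$
with $\pi_{ki}(u)=0$ if $\eta_k=0$. This function is positively homogeneous of degree two, smooth away from $0$, and zero outside $V_k$. On $V_k$ its gradient is $O(\delta)\|\eta_k\|$ and its Hessian is $O(\delta)$. The implied constants may depend on $k$, but not on $\delta$ or $u$.

The map $J_k$ depends on $\eta$ only through $\|\eta_k\|^2$ and $\sum_{l\ne k}\|\eta_l\|^2$. So the components of $\nabla\pi_{ki}(u)$ in $X_k$ and in $X_l$, $l\ne k$, are respectively
$$\big(S_i(\chi(J_k(u)))+c_iI\big)\eta_k\qquad\text{and}\qquad c_i'\eta_l, \tag{6.5}$$
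where $c_i$ and $c_i'$ are scalars that depend on $u$ and are $O(\delta)$.

We can therefore fix $\delta$ so small that the following hold for all $i$.

- (a) The Hessian of $G_i^0+\pi_{ki}$ is uniformly positive definite on $V_k$.
- (b) $\|\nabla\pi_{ki}(u)\|\le2^{-k}\|u\|$.
- (c) On $V_k$, $|c_i|\le\kappa_k$ and $|c_i'|<1$, and the $\mathbb R^m$-component of $\nabla\pi_{ki}$ has norm at most $b_i(w)/(8m)$.
- (d) For every $x\in Q_k$, the function $\chi$ equals $1$ near $(w^x,0)$, where
$$w^x=L^{-1}\Big(\big(\sqrt{\Gamma_ke^{-x_i}-1-\langle S_i(1)\eta^0,\eta^0\rangle}\,\big)_i\Big).$$

*Step 4: the functions $G_i$.* Put $G_i=G_i^0+\sum_k\pi_{ki}$. By (a) and the disjointness of the $V_k$, each partial sum is locally convex on $X\setminus\{0\}$. It is thus convex on every line that misses $0$, and by continuity it is convex on $X$. Hence $G_i$ is convex. It is $C^1$ by (b), it is positively homogeneous of degree two, and $G_i\ge\frac12G_i^0$.

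For $u\in V_k$ we have $2G_i(u)/\|\eta_k\|^2=b_i(w/\|\eta_k\|)^2+1+s_i$ with $|s_i|\le2\rho$. So (6.4) gives
$$u\in V_k,\quad e^{x_1}G_1(u)=\dots=e^{x_m}G_m(u)\quad\Longrightarrow\quad f(x)\le\varepsilon_k. \tag{6.6}$$

For $x\in Q_k$, let $u^{k,x}=w^x+\eta^0\in\mathbb R^m\oplus X_k$. By (d),
$$e^{x_i}G_i(u^{k,x})=\Gamma_k/2,\qquad\nabla G_i(u^{k,x})=b_i(w^x)\nabla b_i(w^x)+(I+S_i(1))\eta^0. \tag{6.7}$$
The functions $G_i$ do not involve the operators $A_k$. We may therefore multiply each $A_k$ by a small positive number so that $\|A_k\|\le1$ and the vectors $v_i=A_k^{-1}(I+S_i(1))\eta^0$ satisfy
$$\|v_i\|\ge k\big(1+\|b_i(w^x)\nabla b_i(w^x)\|+G_i(u^{k,x})\big)\qquad(x\in Q_k). \tag{6.8}$$

*Step 5: the sets.* The operator $A=I\oplus\bigoplus_kA_k$ is bounded and injective on $X$. On $H=X\times\mathbb R\cong\ell^2$, define
$$\Phi_u(z,\sigma)=\langle Az,u\rangle-\sigma,\qquad C_i=\{y\in H\mid\Phi_u(y)\le G_i(u)\text{ for all }u\in X\}.$$
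These sets are closed and convex, contain $0$, and lie in $\{\sigma\ge0\}$. Their recession cone is $\{0\}\times[0,\infty)$. By homogeneity, each is mapped onto itself by $\Theta_s(z,\sigma)=(sz,s^2\sigma)$, $s>0$. Convexity, differentiability, and Euler's identity $\langle\nabla G_i(u),u\rangle=2G_i(u)$ give the following fact.

> (E) If $Az=\nabla G_i(u)$, then $(z,G_i(u))\in C_i$, and this is the only point of $C_i$ at which $\Phi_u$ takes the value $G_i(u)$.

*Step 6: a decomposition estimate.* Let $t\in\mathbb R^m_+\setminus\{0\}$, $u\in X$, and $y=(z,\sigma)\in H$ satisfy
$$Az=\sum_it_i\nabla G_i(u),\qquad\sigma\ge\sum_it_iG_i(u). \tag{6.9}$$
Put $\omega=\omega_k(t)$ if $u\in V_k$, and $\omega=1$ if $u$ lies in no $V_k$. We claim that $y$ has a decomposition with
$$y_i\in t_iC_i,\qquad\omega\|y_i\|\le9m\|y\|. \tag{6.10}$$

Define $z_i$ block by block, by applying the inverse of each block of $A$ to $t_i\nabla G_i(u)$. We compare $z_i$ with $z=\sum_iz_i$ in each block.

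In a block $X_l$ with $u\notin V_l$, the components of the $z_i$ are nonnegative multiples of a single vector, by (6.5) and (c). None is longer than their sum. In a block $X_k$ with $u\in V_k$, Lemma 5.1(2) bounds each component by $9/\omega$ times the norm of the sum.

In the block $\mathbb R^m$, the components have the form $\alpha_i(e_i+n_i)-\beta_i\mathbf 1$, where
$$\alpha_i=t_ib_i(w),\qquad\beta_i=t_ib_0(w),\qquad\|n_i\|\le1/(4m).$$
Put $\beta=\sum\beta_i$ and $M=\max\{\beta,\alpha_1,\dots,\alpha_m\}$. Since $b_0=0$ on $\Omega$, either $\beta=0$ or some $\alpha_j=0$. In both cases $\sum\alpha_ie_i-\beta\mathbf 1$ has a coordinate of modulus at least $M/2$. So the sum of the components has norm at least $M/4$. Each component has norm at most $2mM$, which is at most $8m$ times the norm of the sum.

It follows that $z_i\in X$ and $\omega\|z_i\|\le9m\|z\|$. Put $\sigma_i=t_iG_i(u)$, and add the surplus $\sigma-\sum\sigma_i$ to one $\sigma_i$ with $t_i>0$. Then $0\le\sigma_i\le\sigma$, and by (E) the vectors $y_i=(z_i,\sigma_i)$ satisfy (6.10).

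*Step 7: the lower bounds.* Let $t=e^x$ and $y=(z,\sigma)\in\sum t_iC_i$. The continuous concave function $\langle Az,\cdot\rangle-\sum t_iG_i$ is at most $\sigma$. It attains its maximum at some $u$, because $\sum G_i$ grows quadratically. There $Az=\sum t_i\nabla G_i(u)$, and the maximum equals $\sum t_iG_i(u)$. So (6.9) holds. Now (6.3), (6.10), and Lemma 2.1(3) give the lower bound in (6.2).

For (6.1), let $p_i$ and $p$ be the gauges associated with $e^x\mathcal C$. Let $y=(z,\sigma)$ have $P=p(y)<\infty$, and put $G=\max_ie^{x_i}G_i$. Then $\Phi_u(y)\le PG(u)$ for all $u$. If $P=0$, then $y\in\{0\}\times[0,\infty)$, and the optimal decomposition $(y,0,\dots,0)$ suffices.

If $P>0$, let $u$ maximize $\langle Az,\cdot\rangle-PG$. The subdifferential formula for a finite maximum gives
$$Az=\sum_ia_ie^{x_i}\nabla G_i(u),\qquad a_i\ge0,\quad\sum_ia_i=P,$$
with $a_i=0$ unless $e^{x_i}G_i(u)=G(u)$. The maximum equals $PG(u)$ and is at most $\sigma$. Thus (6.9) holds with $t_i=a_ie^{x_i}$. The decomposition (6.10) is optimal, since $p_i(y_i)\le a_i$.

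If $u$ lies in no $V_k$, or if some $a_i=0$, then $\omega=1$. Otherwise (6.6) gives $\omega\ge\varepsilon_k\ge f(x)$. In all cases $f(x)\sum\|y_i\|\le9m^2\|y\|$. By Lemma 2.1(2), this is the lower bound in (6.1).

*Step 8: the upper bound for $\lambda_G$.* Given $k$ and a point $u=u^{k,x'}$ with $x'\in Q_k$, put
$$z_i=A^{-1}\nabla G_i(u),\qquad Y_i=(z_i,G_i(u))\in C_i .$$
By (6.7) and (6.8),
$$\|z_i\|\ge\|v_i\|\ge k,\qquad\|\Theta_sY_i-s(v_i,0)\|\le s\|v_i\|/k\quad(0<s\le1). \tag{6.11}$$

Fix $x$ and put $t=e^x$. Let $\varepsilon\in(0,1]$ be rational, with $\varepsilon>h(x)$ or $\varepsilon=1$. The set $O_\varepsilon$ is nonempty, because $\inf f=\inf h$. So there are arbitrarily large $k$ with $\varepsilon_k=\varepsilon$ and $\operatorname{osc}(x-x^k)\le\varepsilon$. Take such a $k$ and any $x'\in Q_k$.

For a suitable $c>0$, we have $1-\varepsilon\le ce^{x_i^k}/t_i\le1$ for all $i$. With $\mu=\max_it_i\|v_i\|$, Lemma 5.1(3) then gives $\|\sum t_iv_i\|\le3m\varepsilon\mu$. Put $s=1/(4m\varepsilon\mu)$, and take $k\ge1/\varepsilon$ so large that $s\le1$. By (6.11), the vector $y=\sum t_i\Theta_sY_i$ has norm at most $1$.

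Apply (E) at the point $su$. It shows that $(t_i\Theta_sY_i)$ is the only decomposition of $y$ with summands in the sets $t_iC_i$. One of these summands has norm at least $s\mu=1/(4m\varepsilon)$. Hence $\lambda_G(e^x\mathcal C)\le4m\varepsilon$. Taking the infimum over $\varepsilon$ completes the proof of (6.2).

*Step 9: the upper bound for $\lambda_D$.* Fix $x$. Let $\varepsilon\in(0,1]$ be rational, with $\varepsilon>f(x)$ or $\varepsilon=1$. Again because $\inf h=\inf f$, there are arbitrarily large $k$ with $\varepsilon_k=\varepsilon$ and $x\in Q_k$. Use the notation of Step 8 with $u=u^{k,x}$, but now put $t=e^{x^k}$ and $y=(z,\sigma)=\sum t_iY_i$. Let $p_i$ and $p$ be the gauges associated with $e^x\mathcal C$.

By (6.7), (E), and the form of the recession cone, $\Phi_u\le\frac12\Gamma_kp_i$, with equality exactly on the ray $[0,\infty)Y_i$. Hence $p(y)=2\Phi_u(y)/\Gamma_k$, and every optimal decomposition of $y$ has its summands on these rays. The $Y_i$ are linearly independent, since their $\mathbb R^m$-components are positive multiples of $e_i+w^x/(8m\|w^x\|)$. So $(t_iY_i)$ is the only optimal decomposition of $y$.

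Suppose that $\lambda_D(e^x\mathcal C)\ge\lambda>0$, and apply Lemma 2.1(1) to $\Theta_sy$. Since $\Theta_s$ preserves the gauges, we obtain decompositions $y=\sum y_i^s$, with $y_i^s=(z_i^s,\sigma_i^s)$, such that
$$\sum_ip_i(y_i^s)\le p(y)+\|\Theta_sy\|,\qquad\lambda\sum_i\|z_i^s\|\le\|z\|+s\sigma .$$
Also $0\le\sigma_i^s\le\sigma$, so these decompositions stay bounded as $s\to0$. Any weak cluster point is optimal, and therefore equals $(t_iY_i)$. By (6.11) and Lemma 5.1(3),
$$\lambda\sum_it_i\|v_i\|\le\lambda\sum_it_i\|z_i\|\le\|z\|\le\Big(2m\varepsilon+\frac1k\Big)\sum_it_i\|v_i\| .$$
Letting $k\to\infty$ and taking the infimum over $\varepsilon$ gives $\lambda\le2mf(x)$. This proves (6.1). $\square$

Our first corollary describes the dilations at which the two properties can fail.

**Corollary 6.1.** *Let $Z_D\subset(0,\infty)$ be a $G_\delta$ set and let $Z_G\subset(0,\infty)$ be relatively closed. There are closed convex sets $C_1,C_2\subset\ell^2$ containing $0$ such that, for every $t>0$:*

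1. *$\{C_1,tC_2\}$ has the dual normal property if and only if $t\notin Z_D$;*
2. *$\{C_1,tC_2\}$ has property (G) if and only if $t\notin Z_G$;*
3. *each property holds uniformly whenever it holds.*

*Conversely, for any collection $\{C_1,C_2\}$, the values of $t$ at which the two uniform properties fail form a $G_\delta$ set and a relatively closed set, respectively.*

*Proof.* For $m=2$, invariant functions are functions of $s=x_2-x_1$. Write $Z_D=\bigcap_jU_j$ with decreasing open sets $U_j$. Apply Theorem 6.1 to
$$f(s)=e^{-|s|}\inf\big(\{1\}\cup\{2^{-j}\mid e^s\in U_j\}\big),\qquad h(s)=\min\{e^{-|s|},\operatorname{dist}(s,\log Z_G)\},$$
where the distance to the empty set is $+\infty$. Both functions have infimum $0$. The converse follows from Theorem 3.1(1) and (2). $\square$

Either of $Z_D$ and $Z_G$ may be empty while the other is all of $(0,\infty)$. So the positivity of an infimum in Theorem 3.1(3) cannot be weakened to positivity at each dilation. The last corollary identifies the families of dilations over which the infimum may be taken.

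**Corollary 6.2.** *For a nonempty invariant set $T\subset\mathbb R^m$, the following statements are equivalent:*

1. *$T$ is dense;*
2. *every collection in $\ell^2$ with $\inf_{x\in T}\lambda_D(e^x\mathcal C)>0$ has property (G);*
3. *every collection in $\ell^2$ with $\inf_{x\in T}\lambda_G(e^x\mathcal C)>0$ has the dual normal property.*

*Proof.* By invariance, the two infima are $\inf_Td$ and $\inf_Tg$. If $T$ is dense, Theorem 3.1(1) and (2) show that they equal $\inf d$ and $\inf g$. Theorem 3.1(3) then gives (2) and (3).

If $T$ is not dense, it misses a set $O=\{x\mid\operatorname{osc}(x-x^0)<r\}$ with $r>0$. Theorem 6.1, with $h=0$ and with $f$ equal to $0$ on $O$ and $1$ elsewhere, refutes (2). With $f=0$ and $h(x)=\min\{1,\operatorname{osc}(x-x^0)\}$, it refutes (3). $\square$

## REFERENCES

[1] A. Bakan, F. Deutsch, and W. Li, Strong CHIP, normality, and linear regularity of convex sets, *Trans. Amer. Math. Soc.*, **357** (2005), 3831–3863.

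[2] H. Bauschke, J. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Math. Programming*, **86** (1999), 135–160.

[3] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, New York, 1999.

[4] D. Herrero, Normal limits of nilpotent operators, *Indiana Univ. Math. J.*, **23** (1974), 1097–1108.

[5] G. Jameson, The duality of pairs of wedges, *Proc. London Math. Soc.*, **24** (1972), 531–547.

[6] C. Li, K. F. Ng, and T. K. Pong, The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces, *SIAM J. Optim.*, **18** (2007), 643–665.

[7] K. F. Ng and W. H. Yang, Regularities and their relations to error bounds, *Math. Programming*, **99** (2004), 521–538.

[8] A. Pal and D. Yakubovich, Infinite-dimensional features of matrices and pseudospectra, arXiv:1609.08325.

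[9] H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.*, **3** (1952), 165–169.

[10] L. Reichel and L. N. Trefethen, Eigenvalues and pseudo-eigenvalues of Toeplitz matrices, *Linear Algebra Appl.*, **162–164** (1992), 153–185.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, N.J., 1970.

[12] Z. Wei and Q. He, Normal property, Jamenson property, CHIP and linear regularity for an infinite system of convex sets in Banach spaces, arXiv:1308.2520.

[13] Z. Wei, M. Théra, and J.-C. Yao, Subtransversality and strong CHIP of closed sets in Asplund spaces, arXiv:2309.03408.
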